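\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Hh}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hX}{\widehat X}

\title{Exact Minimax One-Bit Unbiased Compression in Every Dimension:\\
Student Transport and Heavy-Tail Necessity at Every Bit Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unbiased vector compressor sends a fixed number of bits, from which every $x\in\R^d$ is recovered in expectation. Jiang, Gao, and Cai found the least possible reconstruction second moment for one scalar and one bit, and left joint vector encoders open. We solve the one-bit Gaussian problem in every dimension. For $\cN(\mu,\sigma^2I_d)$ with $\|\mu\|_2\le c\sigma$, the minimax value over all public-coin codes is $\sigma^2\Lambda_{d,c}^2$, where
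\[
\Lambda_{d,c}=\int_0^1\frac{H_{d,c}^{-1}(u)}{\sqrt{u^{-2/d}-1}}\dd u
\]
and $H_{d,c}$ is the noncentral chi distribution function. The optimal code is essentially unique. It transports the input to a Student vector with two degrees of freedom and cuts by a random affine hyperplane. We compute its tail asymptotically, including the constant, and characterize the regular spherical sources for which the same transport bound is exact. For every number of bits and every dimension, we prove an exact dual formula, show that minimax codes exist, and identify a least-favorable prior for balls and cubes of means. Under that prior, every minimax code has finite $p$th moment exactly when $p<3$.
\end{abstract}

\section{Introduction}

Stochastic-gradient methods tolerate compression when the decoded gradient is unbiased, and their error is then governed by its second moment. Motivated by a lower bound of Kim \cite{kim}, Jiang, Gao, and Cai \cite{jgc} minimized this moment exactly for a single scalar sent with a single bit. If the source has mean $m$ and distribution function $F$, their optimum is
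\begin{equation}\label{eq:scalar}
m^2+\cJ(P)^2,\qquad \cJ(P)=\int_\R\sqrt{F(1-F)}.
\end{equation}
They deduced the minimax value for a Gaussian with bounded mean, and showed that the minimax code has an infinite third moment. For vectors they apply the scalar code to randomly sampled coordinates, and they ask what joint encoders can achieve.

Their argument depends on the order of the real line, since both the code and the converse are built from thresholds. A binary encoder on $\R^d$ may cut along any surface. Which surfaces are optimal, and what replaces \eqref{eq:scalar}? Is the heavy tail an artifact of having only one bit?

The answer to the first question is a transport formula. Let $S$ be the spherical Student vector with two degrees of freedom, scaled so that $\E|S_1|=1$, and put
\begin{equation}\label{eq:J}
\cJ_d(P)=\sup\E\ip XS,
\end{equation}
where the supremum is over couplings of $S$ with $X\sim P$. Every one-bit code has second moment at least $|m|^2+\cJ_d(P)^2$. For a spherical source, the bound is attained exactly when the inverse transport map is a positive mixture of halfspace cuts. This is automatic on the line and is a real restriction for $d\ge2$. We verify it for the Gaussian problem by continuing the noncentral chi-square quantile function into the complex plane.

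The answer to the second question is no. The moment transition occurs at order three for every bit budget and every dimension.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Fixed-source vector optimum and equality cases.} We prove the transport converse, give a necessary and sufficient condition for its tightness on regular spherical sources, and prove uniqueness of the attaining code (Theorems~\ref{thm:fixed} and~\ref{thm:unique}).
\item \textbf{Exact Gaussian minimax theorem in every dimension.} We find the value, the code, and its tail constant for all $d\ge1$ and $c\ge0$ (Theorems~\ref{thm:gauss} and~\ref{thm:tail}). The case $d=1$ of Theorem~\ref{thm:gauss} is the minimax theorem of \cite{jgc}.
\item \textbf{Heavy-tail necessity at every bit budget.} We prove duality, attainment, and the order-three transition, and we identify least-favorable priors (Theorem~\ref{thm:all} and Corollary~\ref{cor:prior}).
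\item \textbf{Joint compression of Gaussian gradients.} On the cube of means used for Kim's family, we express the optimal constant through the classical Gaussian quantization constant, to within $0.1\%$ for large $d$ and uniformly in the number of bits (Proposition~\ref{prop:bounds}).
\end{enumerate}

\paragraph{Scope.}
The closed formulas concern one bit and spherical problems. For more bits, or for a cube of means, we obtain a variational formula and two-sided bounds, but no closed form. All sources are assumed to have a finite moment of some order $q>2$.

\section{Related Work and the Scalar Precedent}

\paragraph{One-bit scalar coding.}
Ben-Basat, Mitzenmacher, and Vargaftik \cite{bmv} consider worst-case error on $[0,1]$. The closest work is \cite{jgc}, which also credits Brady with the uniform-source calculation. We take from \cite{jgc} the plan of pairing the reconstruction with a dual witness, analyzing equality, and passing to a least-favorable prior. Their witness is $(2u-1)/(2\sqrt{u(1-u)})$ evaluated at $u=F(x)$. Our starting point is that this is the quantile function of a scaled Student law with two degrees of freedom \cite{jones}, and that this law has a spherical version in every dimension.

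\paragraph{Unbiased vector compression.}
Random rotation followed by quantization and rescaling is used in DRIVE and EDEN \cite{drive,eden}. Lower bounds on variance and order-optimal schemes appear in \cite{safaryan,zhu}. For unit vectors under local privacy, Isik et al.\ \cite{isik} show that optimal public codebooks may be taken rotationally symmetric. Those schemes fix the norm or transmit a scale separately, whereas here the same bits must carry direction and norm. Proposition~\ref{prop:bounds} borrows the rotation device. The seminorm in Appendix~\ref{app:prelim} is in the spirit of atomic sparsification \cite{atomo}.

\paragraph{Analytic tools.}
Our dual functional is the renormalized $k$-means objective, studied for laws of infinite variance in \cite{bjz}. Condition \eqref{eq:mono} below is multiple monotonicity in the sense of Williamson \cite{williamson}. Radial maps from Gaussian to Student laws are standard; see \cite{radial}. Half-plane extensions of inverse special functions have a precedent in the gamma function \cite{pedersen}, and Radon inversion for mixtures of ridge functions is used in \cite{ongie}.

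\begin{table}[h]
\centering
\caption{Comparison with the scalar theory. Here $B$ is the total number of bits.}
\begin{tabular}{lll}
\toprule
Result & \cite{jgc} & This work\\
\midrule
Explicit minimax value and unique code & $B=1$, $d=1$ & $B=1$, all $d$ (ball)\\
Tail of that code & Order of magnitude & Asymptotic constant\\
Least-favorable prior & $B=1$, $d=1$ & All $B,d$ (ball and cube)\\
Moment transition at order three & $B=1$, $d=1$ & All $B,d$ (ball and cube)\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and the Fixed-Source Vector Optimum}

A \emph{$K$-message code}, $K\ge2$, consists of a public seed $U$ independent of the input, codewords $a_1(U),\dots,a_K(U)\in\R^d$, and a measurable encoder that draws a message $M$ from a law depending on $(x,U)$. Its output is $\widehat x=a_M(U)$. A budget of $B$ bits means $K=2^B$. Decoder randomness can be averaged out, which strictly lowers a finite second moment unless that randomness was trivial.

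The code is \emph{unbiased} if $\widehat x$ is integrable with mean $x$ for every $x\in\R^d$. Write $|\cdot|$ for the Euclidean norm, $v(x)=\E|\widehat x|^2$, and
\[
V_K(P)=\inf_{\text{unbiased codes}}\E|\hX|^2,\qquad X\sim P.
\]
Throughout, $Z\sim\cN(0,I_d)$ and $\theta$ is uniform on the unit sphere. We set $b_d=\E|\theta_1|$ and $\beta=(d-1)/2$, and read $y_+^0$ as $\1\{y>0\}$. The Student vector is $S=Z/\sqrt{2W}$, with $W$ an independent standard exponential variable. Thus
\begin{equation}\label{eq:radiusS}
\Pp(|S|^2\le1/w)=\E e^{-w|Z|^2/2}=(1+w)^{-d/2}.
\end{equation}

Call $P$ \emph{regular spherical} if it is orthogonally invariant and $H(r)=\Pp(|X|\le r)$ is continuous and strictly increasing on $[0,\infty)$, with $H(0)=0$. Define
\begin{equation}\label{eq:G}
G(x)=\frac{x/|x|}{\sqrt{H(|x|)^{-2/d}-1}},\quad G(0)=0,
\qquad
\rho(w)=H^{-1}\bigl((1+w)^{-d/2}\bigr).
\end{equation}
Then $G$ is a homeomorphism of $\R^d$, $G(X)$ has the law of $S$, and $|x|=\rho(|G(x)|^{-2})$ for $x\ne0$.

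\begin{theorem}[Fixed-source one-bit optimum]\label{thm:fixed}
Every source $P$ on $\R^d$ with mean $m$ satisfies
\begin{equation}\label{eq:converse}
V_2(P)\ge|m|^2+\cJ_d(P)^2 .
\end{equation}
If $P$ is regular spherical, then $J:=\cJ_d(P)=\int_0^1H^{-1}(u)(u^{-2/d}-1)^{-1/2}\dd u$. Equality then holds in \eqref{eq:converse} if and only if there is a positive measure $\nu$ on $[0,\infty)$ with
\begin{equation}\label{eq:mono}
\rho(w)=\int(1-\tau^2w)_+^{\beta}\,\nu(\mathrm d\tau)\qquad\text{for all }w>0.
\end{equation}
In that case $\varpi(\mathrm d\tau)=\nu(\mathrm d\tau)/(b_dJ\sqrt{1+\tau^2})$ is a probability measure. An optimal code draws $\theta$ and $\tau\sim\varpi$ independently and uses
\begin{equation}\label{eq:code}
M=\1\{\ip\theta{G(x)}>\tau\},\qquad
\widehat x=J\bigl(\tau+(2M-1)\sqrt{1+\tau^2}\bigr)\theta .
\end{equation}
\end{theorem}

For $d=1$ we have $\cJ_1=\cJ$, by the dual correlation identity of \cite{jgc}, and \eqref{eq:mono} always holds with $\nu([0,r))=\rho(r^{-2})$.

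\paragraph{Interpretation of the Student law.}
Every affine hyperplane gives an optimal two-cell quantizer of $S$ (Lemma~\ref{lem:student}). A code can therefore randomize over all hyperplanes without losing anything against the witness $S$. This freedom is spent on meeting the unbiasedness constraint. In the input space the cuts are the preimages of hyperplanes under $G$, and they are curved.

\begin{corollary}[Uniform source on a ball]\label{cor:ball}
If $P$ is uniform on the unit ball, then $V_2(P)=\bigl[\frac d2\,\mathrm B(\frac d2+1,\frac12)\bigr]^2$, where $\mathrm B$ is the beta function. For the disk this is $16/9$.
\end{corollary}

\begin{theorem}[Essential uniqueness]\label{thm:unique}
Let $P$ be regular spherical and satisfy \eqref{eq:mono}. Every unbiased one-bit code attaining $V_2(P)$ coincides with \eqref{eq:code}, apart from null sets, relabeling of the bit, and unused public randomness.
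\end{theorem}

Equality in the converse forces hyperplane cuts of $G(x)$ and fixes the two codewords. Unbiasedness then determines the law of the hyperplane through a Radon transform. Appendices~\ref{app:fixed} and~\ref{app:unique} contain the proofs.

\section{Gaussian Minimax Optimality and the Exact Tail}

Let $P_{d,c}$ be the law of $c\theta+Z$, with $\theta$ and $Z$ independent. Its radial distribution function $H_{d,c}$ is noncentral chi. Put $\Lambda_{d,c}=\cJ_d(P_{d,c})$, which is the integral in the abstract.

\begin{theorem}[Exact Gaussian minimax value in every dimension]\label{thm:gauss}
For all $d\ge1$ and $c\ge0$, the source $P_{d,c}$ satisfies \eqref{eq:mono}. For $X\sim\cN(\mu,\sigma^2I_d)$,
\[
\inf_{\textnormal{unbiased one-bit codes}}\ \sup_{|\mu|\le c\sigma}\E_\mu|\hX|^2=\sigma^2\Lambda_{d,c}^2 .
\]
The code \eqref{eq:code} for $P_{d,c}$, rescaled by $\sigma$, is minimax. It is the only minimax code in the sense of Theorem~\ref{thm:unique}.
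\end{theorem}

The main step is to show, for $d\ge2$, that $\rho$ extends to a holomorphic map of the upper half-plane into the lower one. This makes $\rho$ completely monotone, which implies \eqref{eq:mono}. The extension comes from solving the differential equation of the quantile function along rays (Appendix~\ref{app:gauss}).

At $c=0$ and $\sigma=1$, the coordinate sampling of \cite{jgc} has risk $d^2\Lambda_{1,0}^2\approx2.607\,d^2$. By uniqueness it is strictly suboptimal for every $d\ge2$. In the plane, the substitution $u=1-e^{-s}$ gives
\[
\Lambda_{2,0}=2\sqrt\pi\sum_{n\ge0}(-1)^n\binom{1/2}{n}(2n+1)^{-3/2},
\]
so the optimum is about $9.85$, against $10.43$. As $d\to\infty$, Proposition~\ref{prop:bounds} gives $\Lambda_{d,c}^2\sim\frac\pi2d(d+c^2)$.

\begin{theorem}[Critical tail with its constant]\label{thm:tail}
For $\sigma=1$ and $|\mu|=c$, the minimax code satisfies
\[
\Pp_\mu(|\hX|>t)\sim\frac{2\Lambda_{d,c}^2}{3b_d}\cdot\frac1{t^3\sqrt{\log t}}\qquad(t\to\infty).
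\]
\end{theorem}

\section{Arbitrary Bit Budgets}

For an integrable random vector $T$, define
\[
\ell_a(t)=2\ip at-|a|^2=|t|^2-|t-a|^2,\qquad
\kappa_K(T)=\sup_{a_1,\dots,a_K}\E\max_j\ell_{a_j}(T).
\]
When $\E|T|^2<\infty$, this is $\E|T|^2$ minus the least $K$-point quantization error.

\begin{theorem}[Duality, attainment, and the moment transition]\label{thm:all}
Let $K\ge2$ and $d\ge1$. Suppose $\E|X|^q<\infty$ with $q>2$, and put $q'=q/(q-1)$.
\begin{enumerate}
\item[(i)] $V_K(P)=\max\{2\E\ip XT-\kappa_K(T)\}$, where $T$ ranges over the functions of $X$ in $L^{q'}$.
\end{enumerate}
If $P$ has full support, then also:
\begin{enumerate}
\item[(ii)] Some unbiased code attains $V_K(P)$.
\item[(iii)] For every attaining code, $v$ agrees $P$-almost everywhere with a convex function.
\item[(iv)] Every attaining code has $\E|\hX|^3=\infty$. If $P$ has all moments, then $\E|\hX|^p<\infty$ for $0<p<3$.
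\end{enumerate}
\end{theorem}

The reason for the divergence is short. In an optimal code, the longest codeword must contribute a fixed amount to the second moment, since otherwise its message would be better used elsewhere. If its length is $A$, it is therefore used with probability at least a constant times $A^{-2}$. It then contributes a constant times $A$ to the third moment, and unbiasedness on $\R^d$ forces $\E A=\infty$.

Let $\mathcal G$ be a closed group of orthogonal matrices, and let $\Theta$ be the convex hull of an orbit $\mathcal G\mu_0$. Centered balls and cubes have this form. Let $P_\Theta$ be the law of $O\mu_0+Z$, with $O$ Haar distributed on $\mathcal G$. Write $\cM_K(\Theta)$ for the minimax second moment over $\cN(\mu,I_d)$, $\mu\in\Theta$.

\begin{corollary}[Least-favorable prior and heavy-tail necessity]\label{cor:prior}
For all $K\ge2$ and $d\ge1$, we have $\cM_K(\Theta)=V_K(P_\Theta)$, and a minimax code exists. Under $P_\Theta$, every minimax code has finite $p$th absolute moment, $p>0$, if and only if $p<3$.
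\end{corollary}

\section{Joint Compression of Gaussian Gradients}

Put $\kappa_{K,d}=\kappa_K(Z)$, so that $d-\kappa_{K,d}$ is the classical $K$-point quantization error of $\cN(0,I_d)$. In particular $\kappa_{2,d}=2/\pi$.

\begin{proposition}[Bounds uniform in the bit budget]\label{prop:bounds}
For all $K\ge2$, $d\ge1$, and $c\ge0$,
\begin{align}
(d-1)(d+c^2-1)&\le\kappa_{K,d}\,\cM_K(\{|\mu|\le c\})\le d\bigl(\sqrt{d+c^2}+\sqrt{2\pi}\bigr)^2,\label{eq:ballbounds}\\
1.249\,d^2&\le\kappa_{K,d}\,\cM_K([-\tfrac12,\tfrac12]^d)\le\bigl(\sqrt{1.25}+\sqrt{2\pi/d}\bigr)^2d^2.\label{eq:cubebounds}
\end{align}
\end{proposition}

In Kim's quadratic family, at the scale used in \cite{jgc}, the gradient at the origin is Gaussian with mean in $[-\sigma/2,\sigma/2]^d$. Averaging $n$ decoded gradients gives an expected optimization gap of at most $\sigma^2\cM_{2^B}([-\frac12,\frac12]^d)/(2n)$. Quantizing $\min\{B,d\}$ coordinates by their signs shows that $\kappa_{2^B,d}\ge\frac2\pi\min\{B,d\}$. Hence the constant $3.2179\ldots$ in the guarantee of \cite{jgc} can be replaced by $5\pi/8+O(d^{-1/2})$, where $5\pi/8<1.964$. The lower bounds concern unbiased compressors, and not general optimization protocols.

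\section{Discussion}

The scalar theory contains two kinds of facts. The closed formula comes from a property of the Student law that is tied to two messages and holds in every dimension. The least-favorable prior and the exponent three come from convex duality, and they hold for any number of messages.

We do not know whether \eqref{eq:converse} is tight for anisotropic Gaussians. Closed forms and uniqueness for $K\ge3$ also remain open.

\section{Conclusion}

Transport to a Student vector, followed by one random hyperplane cut, is the unique minimax one-bit code for a Gaussian vector with mean in a ball. Neither joint encoding nor additional bits removes the infinite third moment that exact optimality requires.

\appendix

\section{Weak Duality and Code-Class Preliminaries}\label{app:prelim}

For a given code, write $\Psi_U(t)=\max_j\ell_{a_j(U)}(t)$, and let $a_*=a_*(U)$ be a shortest codeword.

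\begin{lemma}[Weak duality]\label{lem:weak}
Let $T$ be coupled with $X$ so that $T$ and $\ip XT$ are integrable, and suppose $\kappa_K(T)<\infty$. Every unbiased $K$-message code, run with randomness independent of $(X,T)$, satisfies
\[
\E|\hX|^2\ge2\E\ip XT-\kappa_K(T).
\]
If equality holds, then almost surely $\hX$ is a codeword nearest to $T$, and the codebook attains the supremum defining $\kappa_K(T)$.
\end{lemma}

\begin{proof}
Assume $\E|\hX|^2<\infty$. Then $\E|a_*|^2<\infty$, and $a_*$ is independent of $T$, so $\ell_{a_*}(T)$ is integrable. Since $\Psi_U(T)\ge\ell_{a_*}(T)$, we may condition on $U$ to get $\E\Psi_U(T)\le\kappa_K(T)$. Next, $\ell_{\hX}(T)\le\Psi_U(T)$ has an integrable positive part, so we may condition on $(X,T)$. This gives
\[
2\E\ip XT-\E|\hX|^2=\E\ell_{\hX}(T)\le\E\Psi_U(T)\le\kappa_K(T).
\]
The two stated conditions express equality in these two inequalities.
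\end{proof}

Rescaling and translating the codewords shows, for $\lambda>0$ and $\E T=0$, that
$\kappa_K(m+\lambda T)=|m|^2+\lambda^2\kappa_K(T)$. Apply the lemma to $m+\lambda T$ and optimize over $\lambda$. For centered $T$ with $\E\ip XT\ge0$ and $\kappa_K(T)>0$, we obtain
\begin{equation}\label{eq:ratio}
V_K(P)\ge|m|^2+\frac{(\E\ip XT)^2}{\kappa_K(T)}.
\end{equation}

For a Borel map $f:\R^d\to\R^d$ with $\|f\|_q=(\E|f(X)|^q)^{1/q}<\infty$, let $N(f)^2$ be the infimum of $\E|\hX|^2$ over $K$-message codes whose mean is $f(x)$ at every $x$. Thus $N(\mathrm{id})^2=V_K(P)$.

\begin{lemma}[The coding seminorm]\label{lem:norm}
$N$ is a seminorm, and $N(f)\le C_{d,q}\|f\|_q$. In particular, $N(f)$ depends only on the $P$-almost-everywhere class of $f$.
\end{lemma}

\begin{proof}
Homogeneity is clear. With public probability $s$, run a code for $f$ and divide its output by $s$. Otherwise run a code for $g$ and divide by $1-s$. Hence $N(f+g)^2\le N(f)^2/s+N(g)^2/(1-s)$, and optimizing $s$ gives the triangle inequality.

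It remains to bound $N(ge_i)$ for a coordinate vector $e_i$ and a scalar function $g\ge0$ with $\|g\|_q\le1$. Draw a public $s>0$ with density $h(s)=\min\{1,s^{-q/2}\}/C_q$, and output $\1\{g(x)>s\}e_i/h(s)$. The mean is $g(x)e_i$. The second moment is $\int_0^\infty\Pp(g(X)>s)/h(s)\dd s\le C_q^2$, by Markov's inequality.
\end{proof}

\begin{lemma}[Repair on a null set]\label{lem:repair}
If $P$ has full support, a code that is unbiased for $P$-almost every input can be made unbiased everywhere by changing its encoder on a $P$-null set.
\end{lemma}

\begin{proof}
The inputs at which the code is unbiased form a dense Borel set. Fix a countable dense subset of it, and enumerate the nondegenerate simplices with vertices in that subset. At any other input $x$, take the first simplex containing $x$. Privately draw a vertex with the barycentric probabilities of $x$, and encode that vertex.
\end{proof}

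\section{Proof of the Fixed-Source Bound and Its Achievability}\label{app:fixed}

\subsection{The converse}

By \eqref{eq:radiusS}, $S$ has all moments of order below two, so $\ip XS$ is integrable under every coupling. The case $d=1$ of \eqref{eq:radiusS} shows that $S_1$ has density $\frac12(1+t^2)^{-3/2}$. Integration gives
\begin{equation}\label{eq:student}
2\Pp(S_1>\tau)-1=\frac{-\tau}{\sqrt{1+\tau^2}},\qquad
\E[S_1\1\{S_1>\tau\}]=\frac1{2\sqrt{1+\tau^2}},\qquad
\E|S_1-\tau|=\sqrt{1+\tau^2}.
\end{equation}

\begin{lemma}[Every hyperplane is optimal for $S$]\label{lem:student}
We have $\kappa_2(S)=1$. The maximizing codebooks are exactly the pairs $(\tau\pm\sqrt{1+\tau^2})\omega$ with $|\omega|=1$ and $\tau\in\R$.
\end{lemma}

\begin{proof}
Write the codewords as $z\pm e$. Then
\[
\max\{\ell_{z+e}(S),\ell_{z-e}(S)\}=2\ip zS-|z|^2-|e|^2+2|\ip eS-\ip ez|.
\]
By spherical symmetry and \eqref{eq:student}, the expectation is
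\[
-|z|^2-|e|^2+2\sqrt{|e|^2+\ip ez^2}\ \le\ 1-\bigl(|e|-\sqrt{1+|z|^2}\bigr)^2,
\]
where we used $|\ip ez|\le|e||z|$. The value $1$ is reached exactly when $|e|=\sqrt{1+|z|^2}$ and $z$ is parallel to $e$.
\end{proof}

Inequality \eqref{eq:converse} now follows from \eqref{eq:ratio} with $T=S$. For a regular spherical source, every coupling has $\E\ip XS\le\E[|X||S|]$, and the right side is largest when the radii are comonotone. The coupling $S=G(X)$ achieves both bounds. Hence $J=\E[|X||G(X)|]$, which is the stated integral.

\subsection{Achievability}

For $d\ge2$ the density of $\theta_1$ is proportional to $(1-s^2)^{\beta-1}$. For $g\ne0$ and $\tau\ge0$, it follows that
\begin{equation}\label{eq:cap}
\E[\theta\,\1\{\ip\theta g>\tau\}]=\frac{b_d}2\Bigl(1-\frac{\tau^2}{|g|^2}\Bigr)_+^{\beta}\frac g{|g|}.
\end{equation}
This also holds for $d=1$, and the left side vanishes at $g=0$. Assume \eqref{eq:mono}. Since $|x|=\rho(|G(x)|^{-2})$, we obtain
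\begin{equation}\label{eq:repr}
x=\frac2{b_d}\int\E[\theta\,\1\{\ip\theta{G(x)}>\tau\}]\,\nu(\mathrm d\tau)\qquad\text{for every }x.
\end{equation}
Take the inner product with $G(x)$ and integrate against $P$. The integrand is nonnegative, so Tonelli's theorem and \eqref{eq:student} give $J=b_d^{-1}\int(1+\tau^2)^{-1/2}\nu(\mathrm d\tau)$. Thus $\varpi$ has mass one.

Write the output of \eqref{eq:code} as
\begin{equation}\label{eq:split}
\widehat x=J\bigl(\tau-\sqrt{1+\tau^2}\bigr)\theta+2J\sqrt{1+\tau^2}\,M\theta .
\end{equation}
For fixed $x$ both terms are bounded, because $M=1$ requires $\tau<|G(x)|$. The first term has mean zero, and the second has mean $x$ by \eqref{eq:repr}. Finally, \eqref{eq:student} gives
\[
\E[|\hX|^2\mid\theta,\tau]=J^2\Bigl(1+2\tau^2+2\tau\sqrt{1+\tau^2}\,\bigl(2\Pp(S_1>\tau)-1\bigr)\Bigr)=J^2 .
\]
This proves that \eqref{eq:mono} is sufficient. Necessity is proved in Appendix~\ref{app:unique}.

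\subsection{A sufficient condition and the uniform ball}

\begin{lemma}\label{lem:cm}
If $\rho(w)=\int e^{-sw}\eta(\mathrm ds)$ for a positive measure $\eta$ on $(0,\infty)$, then \eqref{eq:mono} holds. In the variable $y=\tau^{-2}$, the measure $\nu$ has density
\begin{equation}\label{eq:n}
n(y)=\frac{y^\beta}{\Gamma(\beta+1)}\int s^{\beta+1}e^{-sy}\,\eta(\mathrm ds).
\end{equation}
\end{lemma}

\begin{proof}
Integrate the identity $e^{-sw}=\frac{s^{\beta+1}}{\Gamma(\beta+1)}\int_w^\infty(y-w)^\beta e^{-sy}\dd y$ against $\eta$.
\end{proof}

For the uniform ball, $H(r)=r^d$ on $[0,1]$ and $\rho(w)=(1+w)^{-1/2}$, which is the Laplace transform of a gamma law. The preceding two subsections apply with $G$ defined on the open ball. They give a code that is unbiased there and has second moment $J^2$, where
\[
J=d\int_0^1r^{d+1}(1-r^2)^{-1/2}\dd r=\tfrac d2\,\mathrm B(\tfrac d2+1,\tfrac12).
\]
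Send $M=0$ outside the open ball. The mean of this code equals the identity $P$-almost everywhere, so $V_2(P)\le J^2$ by Lemma~\ref{lem:norm}. Together with \eqref{eq:converse}, this proves Corollary~\ref{cor:ball}.

\section{Equality Cases and Uniqueness}\label{app:unique}

Let $P$ be regular spherical with $V_2(P)=J^2$. An attaining code exists by Theorem~\ref{thm:all}(ii), whose proof uses only Appendix~\ref{app:prelim}. Fix any such code.

Equality holds in Lemma~\ref{lem:weak} for $T=JG(X)$. By Lemma~\ref{lem:student}, the codebook is almost surely $J(\tau\pm\sqrt{1+\tau^2})\omega$. The pair $(\omega,\tau)$ is determined up to a common sign. Choose the sign with $\tau\ge0$, using a fair public coin when $\tau=0$, and let $\Pi$ be the law of $(\omega,\tau)$.

The encoder selects the codeword nearest to $T$. Ties have probability zero, so it selects the plus sign exactly when $\ip\omega{G(X)}>\tau$. The law of $S$ is equivalent to Lebesgue measure. As in \eqref{eq:split}, unbiasedness therefore gives a constant vector $x_0$ such that
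\begin{equation}\label{eq:inverse}
G^{-1}(g)=x_0+2J\int\sqrt{1+\tau^2}\,\omega\,\1\{\ip\omega g>\tau\}\dd\Pi
\qquad\text{for almost every }g.
\end{equation}
The integrand has norm at most $\sqrt{1+|g|^2}$, which justifies the uses of Fubini's theorem below.

\paragraph{Necessity of \eqref{eq:mono}.}
Put $g=r\theta$, take the inner product with $\theta$, and average. By \eqref{eq:cap},
\[
\rho(r^{-2})=Jb_d\int\sqrt{1+\tau^2}\,(1-\tau^2/r^2)_+^\beta\dd\Pi
\]
for almost every $r>0$. The left side is continuous and the right side is monotone, so the identity holds for all $r$. This completes the proof of Theorem~\ref{thm:fixed}.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
It remains to show that two attaining codes have the same law $\Pi$. For a Schwartz function $\varphi$, let $\mathcal R\varphi(\omega,\tau)$ be its integral over the hyperplane $\ip\omega g=\tau$. Pairing \eqref{eq:inverse} with $\nabla\varphi$ gives
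\[
-\int\ip{G^{-1}(g)}{\nabla\varphi(g)}\dd g=2J\int\sqrt{1+\tau^2}\,\mathcal R\varphi\dd\Pi .
\]
The left side does not depend on the code. Given two laws $\Pi,\Pi'$, let $\Xi$ be the symmetrization of $\sqrt{1+\tau^2}\,(\Pi-\Pi')$ under $(\omega,\tau)\mapsto(-\omega,-\tau)$. Since $\mathcal R\varphi$ has this symmetry, $\int\mathcal R\varphi\dd\Xi=0$.

Take $\psi$ smooth on the sphere, and take $\chi$ with Fourier transform $\widehat\chi\in C_c^\infty(\R\setminus\{0\})$. The formula
\[
\widehat\varphi(r\omega)=\psi(\omega)\widehat\chi(r)+\psi(-\omega)\widehat\chi(-r)
\]
defines a Schwartz function $\varphi$. The Fourier transform of $\mathcal R\varphi(\omega,\cdot)$ at $r$ is $\widehat\varphi(r\omega)$, so $\mathcal R\varphi=\psi(\omega)\chi(\tau)+\psi(-\omega)\chi(-\tau)$. Hence $\int\psi(\omega)\chi(\tau)\dd\Xi=0$.

Let $\Xi_\psi$ be the $\tau$-marginal of $\psi(\omega)\Xi$. It is a tempered measure whose Fourier transform is supported at the origin, so it has a polynomial density. Since $\int(1+\tau^2)^{-1/2}\dd|\Xi_\psi|<\infty$, the polynomial is zero. As $\psi$ was arbitrary, $\Xi=0$. Our sign convention makes $\Pi$ recoverable from its symmetrization, so $\Pi=\Pi'$.
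\end{proof}

\section{Proof of the Vector Gaussian Minimax Theorem}\label{app:gauss}

We may take $\sigma=1$. Put $\alpha=d/2$, and let $F$ and $f$ be the distribution function and density of $|X|^2/2$ under $P_{d,c}$. The Bessel function of order $\alpha-1>-1$ has only real zeros. Write $j_n$ for the positive ones. Its product formula \cite[\S\S15.25, 15.41]{watson} gives
\begin{equation}\label{eq:density}
f(y)=e^{-c^2/2-y}\sum_{n\ge0}\frac{(c^2/2)^ny^{\alpha+n-1}}{n!\,\Gamma(\alpha+n)}
=\frac{e^{-c^2/2}}{\Gamma(\alpha)}\,y^{\alpha-1}e^{-y}\prod_{n\ge1}\Bigl(1+\frac{2c^2y}{j_n^2}\Bigr).
\end{equation}
So $f$ is holomorphic and has no zeros on $\C\setminus(-\infty,0]$, and
\begin{equation}\label{eq:L}
L(y):=\frac{f'(y)}{f(y)}=\frac{\alpha-1}y-1+\sum_{n\ge1}\frac{2c^2}{j_n^2+2c^2y}.
\end{equation}
Let $\Hh$ be the open upper half-plane. If $d\ge2$, then $\operatorname{Im}L\le0$ on $\Hh$.

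\subsection{Continuation of the quantile function}

\begin{lemma}\label{lem:pick}
For $d\ge2$, the function $\xi(z)=F^{-1}(z^\alpha)$ extends holomorphically from $(0,1)$ to $\Hh\cup(0,1)\cup(-\Hh)$. The extension maps each of the two half-planes into itself.
\end{lemma}

\begin{proof}
By \eqref{eq:density}, $F(y)=y^\alpha h(y)$ with $h$ entire and $h(0)>0$. So $F^{1/\alpha}=y\,h^{1/\alpha}$ is holomorphic and invertible near the origin. Hence $\xi$ is holomorphic in a disk about $0$, with real coefficients, $\xi(0)=0$, and $\xi'(0)>0$. For a small enough disk, $\xi$ maps the upper half into $\Hh$. By the identity theorem, it satisfies there
\begin{equation}\label{eq:ode}
\xi'(z)=\alpha z^{\alpha-1}/f(\xi(z)).
\end{equation}
The right side is holomorphic in $(z,\xi)\in\Hh\times\Hh$.

Fix an angle $\phi\in(0,\pi)$, and set
\[
y(t)=\xi(t^{1/\alpha}e^{i\phi}),\qquad k(t)=e^{-i\alpha\phi}f(y(t)).
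\]
Along this ray, \eqref{eq:ode} reads $\dot y=e^{i\alpha\phi}/f(y)$. Consequently
\[
\dot y=1/k,\qquad \dot k=L(y).
\]
As $t\downarrow0$, the arguments of both $y$ and $\dot y$ tend to $\phi$. So $\operatorname{Im}y(t_0)>0$ and $\operatorname{Im}k(t_0)<0$ for some small $t_0>0$.

Continue $y$ from $t_0$ as the maximal solution with values in $\Hh$. On its interval of existence $\operatorname{Im}\dot k\le0$, so $\operatorname{Im}k(t)\le\operatorname{Im}k(t_0)<0$. Therefore
\[
\operatorname{Im}\dot y>0,\qquad|\dot y|\le1/|\operatorname{Im}k(t_0)|.
\]
On bounded time intervals, $y$ thus stays in a compact subset of $\Hh$. The solution therefore exists for all $t\ge t_0$.

Local holomorphic solutions of \eqref{eq:ode} now continue $\xi$ along the whole ray, with values in $\Hh$. Reflection handles rays in $-\Hh$. Continuation along $[0,1)$ is possible because $F$ is real analytic with $f>0$ on $(0,\infty)$. Continuations of one germ along straight segments from its center define a single holomorphic function, on the Mittag-Leffler star. This proves the lemma.
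\end{proof}

\subsection{Positivity of the threshold law}

Condition \eqref{eq:mono} is automatic for $d=1$, so let $d\ge2$. We use the following characterization of Stieltjes functions \cite[\S3]{berg}. Suppose a nonnegative function on $(0,\infty)$ extends holomorphically to $\C\setminus(-\infty,0]$, with nonpositive imaginary part on $\Hh$. Then it has the form $b+\int_{[0,\infty)}(w+r)^{-1}\zeta(\mathrm dr)$, with $b\ge0$ and $\zeta$ a positive measure.

By \eqref{eq:G},
\[
\rho(w)=\sqrt{2\,\xi\bigl(1/(1+w)\bigr)}.
\]
The map $w\mapsto1/(1+w)$ sends $\C\setminus(-\infty,0]$ onto the domain in Lemma~\ref{lem:pick}, and it exchanges the half-planes. The principal square root preserves each half-plane. So the characterization applies to $\rho$, with $b=\rho(\infty)=0$. Writing $(w+r)^{-1}=\int_0^\infty e^{-s(w+r)}\dd s$ puts $\rho$ in the form required by Lemma~\ref{lem:cm}. This proves \eqref{eq:mono}.

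\subsection{The minimax value}

By Theorem~\ref{thm:fixed}, $V_2(P_{d,c})=\Lambda_{d,c}^2$. The worst-case risk of any code is at least its average risk over the sphere $|\mu|=c$, and hence at least $\Lambda_{d,c}^2$.

The code \eqref{eq:code} has a radial function $v$, so its risk equals $\Lambda_{d,c}^2$ everywhere on that sphere. The law $P_{d,c}$ is equivalent to Lebesgue measure. By Theorem~\ref{thm:all}(iii), the risk $\mu\mapsto\E v(\mu+Z)$ is therefore convex, and it is at most $\Lambda_{d,c}^2$ on the ball. Finally, any minimax code attains $V_2(P_{d,c})$, so Theorem~\ref{thm:unique} applies to it. This proves Theorem~\ref{thm:gauss}.

\section{Asymptotics of the Critical Tail}\label{app:tail}

Write $\Lambda=\Lambda_{d,c}$ and $\lambda(s)=(2\log s)^{-1/2}$. By \eqref{eq:L}, $L(y)\to-1$ as $y\to\infty$. L'H\^opital's rule gives $f(y)\sim1-F(y)$ and $\log(1-F(y))\sim-y$. Now
\[
1-F(\rho(w)^2/2)=1-(1+w)^{-\alpha}\sim\alpha w\qquad(w\downarrow0),
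\]
so $\rho(w)\sim\sqrt{2\log(1/w)}$. Differentiating the identity gives
\begin{equation}\label{eq:rhoprime}
-\rho'(w)=\frac{\alpha(1+w)^{-\alpha-1}}{\rho(w)f(\rho(w)^2/2)}\sim\frac{\lambda(1/w)}w.
\end{equation}

We claim that the density of $\nu$ in the variable $y=\tau^{-2}$ satisfies $n(y)\sim\lambda(1/y)/y$ as $y\downarrow0$. For $d=1$ we have $n=-\rho'$, and the claim is \eqref{eq:rhoprime}.

For $d\ge2$ we use Karamata's theorem \cite[XIII.5]{feller}. For $\gamma\ge0$ and slowly varying $\lambda$, a positive measure has Laplace transform $\sim w^{-\gamma}\lambda(1/w)$ at zero if and only if its mass on $[0,r]$ is $\sim r^\gamma\lambda(r)/\Gamma(\gamma+1)$ at infinity. By \eqref{eq:rhoprime}, $\int_0^rs\,\eta(\mathrm ds)\sim r\lambda(r)$. Integration by parts gives $\int_0^rs^{\beta+1}\eta(\mathrm ds)\sim r^{\beta+1}\lambda(r)/(\beta+1)$. Applying the theorem again in \eqref{eq:n} proves the claim.

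Changing variables, $\varpi$ has density $\sim(b_d\Lambda\tau^2\sqrt{\log\tau})^{-1}$ as $\tau\to\infty$. By symmetry, $|\hX|$ has the same law for $|\mu|=c$ as under $P_{d,c}$. For $t>\Lambda$, the event $|\hX|>t$ means that $M=1$ and $\tau>\tau_t$, where $\Lambda(\tau_t+\sqrt{1+\tau_t^2})=t$. Since $\Pp(S_1>\tau)\sim1/(4\tau^2)$,
\[
\Pp(|\hX|>t)\sim\int_{\tau_t}^\infty\frac{\mathrm d\tau}{4b_d\Lambda\tau^4\sqrt{\log\tau}}
\sim\frac1{12b_d\Lambda\tau_t^3\sqrt{\log\tau_t}}.
\]
Substituting $\tau_t\sim t/(2\Lambda)$ proves Theorem~\ref{thm:tail}.

\section{Duality and Heavy-Tail Necessity at Every Bit Budget}\label{app:all}

This appendix proves Theorem~\ref{thm:all} and Corollary~\ref{cor:prior} from Appendix~\ref{app:prelim} alone. Write $V=V_K(P)$, which is finite by Lemma~\ref{lem:norm}.

\subsection{Duality}

By Lemma~\ref{lem:norm}, the Hahn--Banach theorem, and $L^q$ duality, there is a function $T=T(X)\in L^{q'}$ with
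\[
\E\ip XT=V,\qquad\E\ip{f(X)}T\le\sqrt V\,N(f)\quad\text{for all }f.
\]
If $f$ takes at most $K$ values, it is itself a code, so $N(f)\le\|f\|_2$. Then
\[
\E\ell_{f(X)}(T)\le2\sqrt V\|f\|_2-\|f\|_2^2\le V.
\]
Taking $f(X)$ to be the point of a given codebook nearest to $T$ shows that $\kappa_K(T)\le V$. Lemma~\ref{lem:weak} gives the reverse inequality. Thus $\kappa_K(T)=V$, and (i) follows. Moreover, every attaining code achieves equality in Lemma~\ref{lem:weak} for this $T$.

\subsection{Attainment}

Take a minimizing sequence of codes, with random codebooks $\mathbf a_n$ and outputs $\hX_n$. Regard $\mathbf a_n$ as a point of the compact space $(\R^d\cup\{\infty\})^K$. The outputs are bounded in $L^2$, so a subsequence of $(X,\mathbf a_n,\hX_n)$ converges in law to some $(X,\mathbf a,\hX)$.

In the limit, $X$ is independent of $\mathbf a$ and $\E|\hX|^2\le V$. Also $\hX$ is an entry of $\mathbf a$, since that is a closed condition. Uniform integrability gives $\E[\varphi(X)(\hX-X)]=0$ for bounded continuous $\varphi$, so $\E[\hX\mid X]=X$.

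Use $\mathbf a$ as the seed, and replace infinite codewords, which are never used, by zero. As the encoder, use the conditional law given $(X,\mathbf a)$ of the first index $j$ with $a_j=\hX$. This code is unbiased for $P$-almost every input and has risk at most $V$. Lemma~\ref{lem:repair} proves (ii).

\subsection{Convexity of the second moment}

Fix an attaining code, and put $h(t)=\E\Psi_U(t)\in(-\infty,\infty]$. Since $\ell_{\widehat x}(t)\le\Psi_U(t)$, unbiasedness gives $v(x)\ge2\ip xt-h(t)$ for all $x$ and $t$. For $P$-almost every $x$, the nearest-codeword property gives equality at $t=T(x)$. So $v$ agrees almost everywhere with the convex function $\sup_t\{2\ip xt-h(t)\}$. This proves (iii).

\subsection{The moment transition}

\paragraph{Every message is needed.}
Suppose $T$ took at most $K$ values. Then $\kappa_K(T)=\E|T|^2$, and $\E\ell_{\hX}(T)=\kappa_K(T)$ would force $\hX=T$. Conditioning on $X$ would give $X=T$, contradicting full support.

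We can thus choose points $t_1,\dots,t_K$ in the support of $T$ whose mutual distances exceed $6\delta$, for some $\delta>0$. Given any $K-1$ codewords, some $t_i$ is at distance at least $3\delta$ from all of them. Adding $t_i$ as a codeword raises $\max_j\ell_{a_j}(T)$ by at least $4\delta^2-\delta^2$ on the event $|T-t_i|<\delta$. Hence
\begin{equation}\label{eq:gap}
\kappa_{K-1}(T)\le V-\varepsilon,\qquad\varepsilon:=3\delta^2\min_i\Pp(|T-t_i|<\delta)>0.
\end{equation}

\paragraph{Structure of a codebook.}
Put $p_j=\Pp(M=j\mid U)$. By the equality conditions, almost surely
\begin{equation}\label{eq:value}
\sum_j\E[\ell_{a_j}(T)\1\{M=j\}\mid U]=\kappa_K(T)=V.
\end{equation}
If the codewords are changed and the encoder is kept, the left side remains at most $\kappa_K(T)$. So each $a_j$ maximizes its term, which means that $\E[T\1\{M=j\}\mid U]=p_ja_j$. Substituting in \eqref{eq:value} gives $\sum_jp_j|a_j|^2=V$. In particular $|a_*|\le\sqrt V$.

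For $i\ne j$, decoding message $j$ as $a_i$ leaves at most $K-1$ codewords. By \eqref{eq:gap}, the loss in \eqref{eq:value} satisfies
\begin{equation}\label{eq:loss}
\E[(\ell_{a_j}(T)-\ell_{a_i}(T))\1\{M=j\}\mid U]=p_j|a_j-a_i|^2\ge\varepsilon.
\end{equation}
Let $A=\max_j|a_j|$. For a longest codeword, \eqref{eq:loss} gives $4p_jA^2\ge\varepsilon$. Therefore
\begin{equation}\label{eq:sandwich}
\tfrac\varepsilon4A^{p-2}\le\E[|\hX|^p\mid U]\le VA^{p-2}\qquad(p\ge2).
\end{equation}

\paragraph{Divergence at order three.}
Unbiasedness gives $|x|\le\E A$ for every $x\in\R^d$, so $\E A=\infty$. By \eqref{eq:sandwich}, $\E|\hX|^3=\infty$.

\paragraph{Finiteness below order three.}
Suppose $P$ has all moments, and fix $s\in(0,1)$. Construct $T$ with $q$ so close to $2$ that $q'>1+s$. Put $\Delta=\ell_{\hX}(T)-\ell_{a_*}(T)\ge0$. Since $v(X)\ge\E|a_*|^2$,
\[
\E[\Delta\mid X]=2\ip{X-\E a_*}T-v(X)+\E|a_*|^2\le2(|X|+\sqrt V)|T|.
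\]
The nearest-codeword property gives $|\hX|\le|T|+|T-a_*|\le2|T|+\sqrt V$. Apply \eqref{eq:loss} with $a_i=a_*$ and with a longest codeword $a_j$, $j\ne i$. We get $\E[\Delta|\hX|^s\mid U]\ge\varepsilon A^s$. Combining these bounds,
\[
\varepsilon\,\E A^s\le2\,\E\bigl[(|X|+\sqrt V)\,|T|\,(2|T|+\sqrt V)^s\bigr]<\infty
\]
by H\"older's inequality. Now \eqref{eq:sandwich} gives $\E|\hX|^{2+s}<\infty$, which completes (iv).

\subsection{Least-favorable priors}

Averaging over the orbit gives $\cM_K(\Theta)\ge V_K(P_\Theta)$. Conversely, take a code attaining $V_K(P_\Theta)$. Apply it to $Ox$, for a public Haar element $O\in\mathcal G$, and multiply the output by $O^{-1}$. The new code has the same risk under $P_\Theta$. Its output is integrable, and hence unbiased, for almost every input. Lemma~\ref{lem:repair} handles the remaining inputs.

The risk $\mu\mapsto\E v(\mu+Z)$ of this code is $\mathcal G$-invariant, so it equals $V_K(P_\Theta)$ on the orbit. It is convex by (iii), because $P_\Theta$ is equivalent to Lebesgue measure. It is therefore at most $V_K(P_\Theta)$ on $\Theta$. Finally, every minimax code attains $V_K(P_\Theta)$, so (iv) applies. This proves Corollary~\ref{cor:prior}.

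\section{Bounds for Joint Gradient Compression}\label{app:bounds}

By Corollary~\ref{cor:prior}, it suffices to bound $V_K$ for the least-favorable mixtures.

\subsection{Upper bounds}

Put $k=\kappa_K(\theta)$. Conditioning on $|Z|$ gives $\kappa_{K,d}\le k\,\E|Z|^2=dk$. Let $Q$ be an optimal $K$-point quantizer of $\theta$, which exists by compactness. Its codewords are centroids, so $\E\ip{Q(\theta)}\theta=\E|Q(\theta)|^2=k$.

Let $O$ be a public Haar orthogonal matrix. For a unit vector $e$, the output $O^{-1}Q(Oe)/k$ has mean $e$ by symmetry, and second moment $1/k$. We also need a variant whose codebook contains zero. Replace a publicly and uniformly chosen codeword by zero, keep the encoder, and multiply the output by $K/(K-1)$. The mean is still $e$, and the second moment is at most $2/k$.

Let $P=P_{d,c}$, $R=\sqrt{d+c^2}$, and $e(x)=x/|x|$, with $e(0)$ any unit vector. Split
\[
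x=\min\{|x|,R\}\,e(x)+(|x|-R)_+\,e(x).
\]
The first term is the mean of $\pm Re(x)$ for a suitable private sign, so its seminorm is at most $R/\sqrt k$.

For the second term, draw a public $s>0$ with density $h(s)=e^{-s^2/4}/\sqrt\pi$, and scale the variant codebook by $1/h(s)$. Encode $e(x)$ if $|x|>R+s$, and otherwise send the zero codeword. The mean is $(|x|-R)_+e(x)$. Gaussian concentration gives $\Pp(|X|>R+s)\le e^{-s^2/2}$, so the second moment is at most
\[
\frac2k\int_0^\infty\frac{e^{-s^2/2}}{h(s)}\dd s=\frac{2\pi}k.
\]
Lemma~\ref{lem:norm} now gives $V_K(P_{d,c})\le(R+\sqrt{2\pi})^2/k$. This implies the upper bound in \eqref{eq:ballbounds}. The cube lies in the ball of radius $\sqrt d/2$, which gives the upper bound in \eqref{eq:cubebounds}.

\subsection{Lower bounds}

We use \eqref{eq:ratio} with a standard Gaussian $T$. For the ball, give $X$ and $T$ a common direction and independent radii. The Gaussian Poincar\'e inequality bounds the variance of each radius by one. Hence
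\[
(\E\ip XT)^2=(\E|X|)^2(\E|T|)^2\ge(d+c^2-1)(d-1).
\]

For the cube, the coordinates of $X$ are independent, each with the density $p$ of $\frac12\cN(-\frac12,1)+\frac12\cN(\frac12,1)$. Take $X_i=\varphi(T_i)$ with $\varphi$ the increasing transport map. Let $p_0$ be the density of $\cN(0,5/4)$, and put $D=\int p\log(p/p_0)$. The quantity $\E\log\varphi'(T_1)$ is the difference of the differential entropies of $X_1$ and $T_1$, which is $\frac12\log\frac54-D$. Gaussian integration by parts and Jensen's inequality give
\[
\E[X_1T_1]=\E\varphi'(T_1)\ge\sqrt{5/4}\,e^{-D}.
\]
Jensen's inequality and a Gaussian integral give
\[
e^D\le\int\frac{p^2}{p_0}=\sqrt{\frac{25}{24}}\cdot\frac{e^{1/6}+e^{-1/4}}2<1.0003 .
\]
Thus $(\E\ip XT)^2\ge1.25\,d^2/1.0003^2>1.249\,d^2$. This completes the proof of Proposition~\ref{prop:bounds}.

\end{document}
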